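\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\h}{\bm{h}}
\newcommand{\m}{\bm{m}}
\newcommand{\n}{\bm{n}}
\newcommand{\rr}{\bm{r}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\V}{\bm{V}}
\newcommand{\I}{\bm{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\hx}{\hat{\bm{x}}}

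\title{Sufficient Statistic Memory AMP for Arbitrary Signals,\\ Arbitrary Processors and $o(N)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Huang and Kurkoski showed that optimal damping turns a memory approximate message passing (MAMP) algorithm into a sufficient statistic MAMP (SS-MAMP), whose errors are orthogonal and Gaussian with L-banded covariance matrices. Their theorem requires an IID signal, orthogonal Lipschitz processors, a separable denoiser, and a number of iterations $T$ that stays fixed as the dimension $N$ grows. This paper removes these requirements. We construct an SS-MAMP from any measurable processors, using the observed data only. Orthogonality, the L-banded structure, Gaussianity and optimality among all linear combinations of past messages hold at finite $N$, with errors that vanish for every $T=o(N)$. For every prior of bounded power, we also prove that the latest message is approximately sufficient for the entire history, in the sense of relative entropy between posteriors. For fixed $T$ the construction recovers optimal damping. The range $T=o(N)$ cannot be enlarged.
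\end{abstract}

\section{Introduction}
Consider the estimation of $\x\in\mathbb{C}^N$ from $\y=\A\x+\n$, where the $M\times N$ matrix $\A$ is known and right-unitarily invariant, and $\n$ is white Gaussian noise. An iterative algorithm for this problem produces a growing list of messages. This paper asks when the list can be compressed, without statistical loss, into one message that behaves like the signal plus Gaussian noise.

\subsection{Background}
For IID Gaussian matrices, the errors of approximate message passing (AMP) \cite{DMM} are asymptotically Gaussian, and their variances follow a state evolution (SE) \cite{BM}. Orthogonal/vector AMP (OAMP/VAMP) has the same property for right-unitarily invariant matrices \cite{MP,RSF,Tak20}, at the price of a matrix inversion. Memory AMP (MAMP) \cite{MAMP} avoids the inversion by using earlier messages. It keeps each output error orthogonal to all earlier input errors, and it introduced an optimized damping of past messages. Takeuchi \cite{Tak22} interpreted this damping as a sufficient statistic and deduced that the SE of Bayes-optimal OAMP/VAMP converges.

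Liu, Huang and Kurkoski \cite[Theorem 1]{LHK} made this a general construction. Applied to any MAMP, optimal damping preserves orthogonality and Gaussianity and makes the error covariances \emph{L-banded}, that is, $v_{s,t}=v_{\max(s,t)}$. The variances then decrease, further damping gains nothing, and the last message is sufficient within the Gaussian model of SE.

\subsection{Motivation and Related Works}
The theorem of \cite{LHK} has three limitations.

First, the signal must be IID, the denoiser separable and Lipschitz, and the processors already orthogonal. Non-separable Lipschitz denoisers are treated for VAMP in \cite{plug}. Orthogonalization procedures are given in \cite{MAMP,GSO}, divergence estimators in \cite{SD}, and reductions of general iterations to orthogonal ones in \cite{MW,DLM}. These results concern a fixed number of iterations.

Second, $T$ is fixed while $N\to\infty$. The damping inverts covariance matrices that can be badly conditioned, and implementations limit the damping length for robustness \cite{HLK26}. For rotationally invariant matrices, the finite-sample analysis of VAMP in \cite{CR} reaches about $\log N/\log\log N$ iterations. For Gaussian matrices, Reeves \cite{Ree} reaches $o(\log N)$ with non-separable Lipschitz maps, and Li and Wei \cite{LW} reach $N/\mathrm{polylog}\,N$ for particular separable denoisers in spiked models.

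Third, sufficiency is defined in \cite{LHK} by conditional variances given whole vectors, but it is verified, as in \cite{Tak22}, in the limiting Gaussian model. SE controls empirical averages. It does not by itself exclude an estimator that extracts more from the actual messages.

\subsection{Contributions}
We replace damping by a projection onto the span of all messages, followed by the extrinsic update of OAMP/VAMP. Theorem~\ref{thm} establishes the following properties for arbitrary measurable processors.
\begin{itemize}
\item The messages are exactly orthogonal and exactly L-banded with respect to a vector close to $\x$.
\item Their errors follow two independent Brownian motions, uniformly over the run. No Lipschitz constant and no condition number of a covariance matrix enters the bound.
\item The output is nearly as accurate as the best linear combination of all messages, chosen with knowledge of $\x$.
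\item The posterior of $\x$ given the entire history is close in relative entropy to the posterior of a single Gaussian channel.
\end{itemize}
Every coefficient can be computed from $(\y,\A)$ by setting aside a vanishing part of the data. If $\|\x\|^2/N\to1$, all normalized errors vanish for $T=o(N)$. Corollary~\ref{cor:damp} recovers the algorithm of \cite{LHK} for fixed $T$. Corollary~\ref{cor:iid} proves sufficiency in the conditional-variance sense for the actual messages. Proposition~\ref{prop} shows that $T=o(N)$ is necessary.

For growing $T$, the errors are described by the variances that the algorithm itself reports. We do not claim that these follow a deterministic trajectory, which is false for general measurable processors.

Several tools come from earlier work. We use Haar conditioning \cite{RSF,Tak20} and the completion of projected vectors to Gaussian ones \cite{LW,Ree}. Our data splitting combines the noise splitting of \cite{RY,fission} with a jackknife correction. Likelihood ratios of adaptive matrix queries were used for lower bounds in \cite{SAR}.

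\subsection{Notation}
We write $\langle\bm a,\bm b\rangle=\bm a^\HH\bm b$ and $\mathrm{var}\{\x|Y\}=\frac1N\E\|\x-\E\{\x|Y\}\|^2$. The pseudo-inverse is $\A^+$, and $\mathrm{KL}$ is relative entropy. A standard Brownian motion in $\mathbb C^N$ has $\bm W(\tau)\sim\CN(\bm0,\tau\I)$. The letter $C$ denotes constants that depend only on the threshold $u_*$ below and, where Assumption~\ref{as2} is used, on $b$.

\section{Preliminaries}
\subsection{Problem Formulation}
\begin{assumption}\label{as1}
We have $\y=\A\x+\n$ with $\A=\B\V^\HH$, where $\B$ is deterministic, $\V$ is a Haar unitary matrix, and $\n\sim\CN(\bm0,\sigma^2\I)$. The signal has an arbitrary law $P_{\x}$ on $\mathbb C^N$, and $\x,\V,\n$ are independent.
\end{assumption}

Here $\B=\bm U\bm\Sigma$ in the singular value decomposition. A random $\B$ is handled by conditioning. In the main theorem, the next assumption is needed only for sufficiency.

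\begin{assumption}\label{as2}
For a constant $b\ge2$, $\|\x\|\le b\sqrt N$ almost surely, $\|\B\|\le b$, and $b^{-1}\le\sigma\le b$.
\end{assumption}

We refer to the following as the \emph{classical setting}. The entries of $\x$ are IID with a fixed law of zero mean and unit variance, $\sigma>0$ and $M/N$ are fixed, and the spectrum of $\A^\HH\A$ converges to a compactly supported law of unit mean. It contains the setting of \cite{LHK}.

\subsection{General Memory Iterative Process}
Fix $1\le T\le N/8$ and put $K=2T$. Each iteration consists of two steps.

\begin{definition}\label{def:proc}
Let $\omega$ be a random seed independent of $(\x,\V,\n)$. A \emph{general memory iterative process} has raw messages $\w_1,\dots,\w_K$ and histories $\cH_0=(\y,\omega)$, $\cH_k=(\cH_{k-1},\w_k,\V^\HH\w_k)$, where
\begin{equation}
\w_k=\V\psi_k(\cH_{k-1})\quad(k\text{ odd}),\qquad \w_k=\psi_k(\cH_{k-1})\quad(k\text{ even}).
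\end{equation}
The processors $\psi_k$ are arbitrary measurable maps into $\mathbb C^N$ and may depend on $\B$. The process is \emph{genie-aided} if $\V^\HH\x$ is appended to $\cH_0$. We write $\cS_k=\mathrm{span}(\w_1,\dots,\w_k)$ and $\bPi_k$ for the orthogonal projector onto $\cS_k$.
\end{definition}

In the notation of \cite{LHK}, $\w_{2t-1}=\tilde\rr_t$ is the output of the memory linear estimator $\gamma_t$, $\w_{2t}=\tilde\x_{t+1}$ is the output of the non-linear estimator $\phi_t$, and $\tilde\x_1=\bm0$. Indeed,
\[
q_t(\A^\HH\A)\A^\HH\y+\sum_i p_{t,i}(\A^\HH\A)\x_i=\V\Big[q_t(\B^\HH\B)\B^\HH\y+\sum_i p_{t,i}(\B^\HH\B)\V^\HH\x_i\Big].
\]
Such an algorithm need not compute $\V$.

An MAMP additionally requires that $\frac1N\langle\tilde\rr_s-\x,\tilde\x_t-\x\rangle\to0$ for all $s,t$. Let $\tilde{\bm R}_t=[\tilde\rr_1\cdots\tilde\rr_t]$ and $\tilde{\bm X}_t=[\tilde\x_1\cdots\tilde\x_t]$ have empirical error covariances $\tilde\V^\gamma_t$ and $\tilde\V^\phi_t$. When these are invertible, the construction of \cite{LHK} feeds the processors with
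\begin{equation}\label{eq:damp}
\frac{\tilde{\bm R}_t(\tilde\V^\gamma_t)^{-1}\bm1}{\bm1^{\rm T}(\tilde\V^\gamma_t)^{-1}\bm1}\qquad\text{and}\qquad
\frac{\tilde{\bm X}_t(\tilde\V^\phi_t)^{-1}\bm1}{\bm1^{\rm T}(\tilde\V^\phi_t)^{-1}\bm1}.
\end{equation}

Say that $\V$ is \emph{Haar off} a subspace $\cE$ given $\cG$ if $\cE$ and $\V^\HH|_{\cE}$ are $\cG$-measurable and, given $\cG$, $\V$ is uniform among the unitary matrices with this restriction.

\begin{lemma}[Haar Conditioning]\label{lem:haar}
If $\cG_0$ contains $\cH_0$ and $\V$ is Haar off $\cE_0$ given $\cG_0$, then $\V$ is Haar off $\cE_k=\cE_0+\cS_k$ given $\cG_k=\sigma(\cG_0,\cH_k)$.
\end{lemma}
\begin{IEEEproof}
By induction, given $\cG_{k-1}$, the map $\V^\HH$ is a uniform isometry from $\cE_{k-1}^\perp$ onto $(\V^\HH\cE_{k-1})^\perp$. Step $k$ reveals the image of one known vector under this isometry or its inverse. By invariance, the remaining part is again uniform.
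\end{IEEEproof}

\section{Nested Projections and L-Banded Matrices}\label{sec:proj}
This section is deterministic. For $\bxi\in\mathbb C^N$, put $u_j(\bxi)=\frac1N\|\bxi-\bPi_j\bxi\|^2$, where $\bPi_0=\bm0$. If $u_k(\bxi)>0$, define
\begin{subequations}\label{eq:nat}
\begin{align}
\tau_k^\gamma(\bxi)&=\sum_{\text{odd }j\le k}\Big(\frac1{u_j(\bxi)}-\frac1{u_{j-1}(\bxi)}\Big),&
\tau_k^\phi(\bxi)&=\frac1{u_k(\bxi)}-\tau_k^\gamma(\bxi),\\
\h_k^\gamma(\bxi)&=\sum_{\text{odd }j\le k}\Big(\frac{\bPi_j\bxi}{u_j(\bxi)}-\frac{\bPi_{j-1}\bxi}{u_{j-1}(\bxi)}\Big),&
\h_k^\phi(\bxi)&=\frac{\bPi_k\bxi}{u_k(\bxi)}-\h_k^\gamma(\bxi).
\end{align}
\end{subequations}
We omit the argument $\bxi$ in the rest of this section when no confusion can arise.

\subsection{Orthogonal Increments}
Let $\bm e_j=(\bPi_j\bxi-\bxi)/u_j$. Put $\bm d_0=\bm e_0$ and $\Delta_0=1/u_0$. For $j\ge1$, put $\bm d_j=\bm e_j-\bm e_{j-1}$ and $\Delta_j=1/u_j-1/u_{j-1}\ge0$.

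\begin{lemma}\label{lem:inc}
The vectors $\bm d_0,\dots,\bm d_k$ are mutually orthogonal, with $\|\bm d_j\|^2=N\Delta_j$. For $j\ge1$, $\bm d_j$ is orthogonal to $\bxi$ and to $\cS_{j-1}$. Moreover,
\begin{equation}\label{eq:split}
\h_k^\gamma-\tau_k^\gamma\bxi=\sum_{\text{odd }j\le k}\bm d_j,\qquad
\h_k^\phi-\tau_k^\phi\bxi=\sum_{\text{even }j\le k}\bm d_j,
\end{equation}
and $\tau_k^\gamma,\tau_k^\phi$ are the corresponding sums of $\Delta_j$. The even sums include $j=0$.
\end{lemma}
\begin{IEEEproof}
For $i\le j$, $\langle\bm e_i,\bm e_j\rangle=Nu_j/(u_iu_j)=N/u_i$. This gives the first claim. The second follows from $\langle\bxi,\bm e_j\rangle=-N$ and $\bm e_j\perp\cS_j$. The rest is a restatement of \eqref{eq:nat}.
\end{IEEEproof}

\subsection{Stability}
The next bound does not depend on $k$. This is why errors do not accumulate over a long run.

\begin{lemma}\label{lem:stab}
Suppose $\|\bxi\|,\|\bxi'\|\le2\sqrt N$ and $u_k(\bxi),u_k(\bxi')\ge u_*/4$, where $u_*\in(0,1)$. For either superscript $\gamma$ or $\phi$, we have $\tau_k(\bxi)\le4/u_*$, $\|\h_k(\bxi)\|\le C\sqrt N$, and
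\begin{equation}
\|\h_k(\bxi)-\h_k(\bxi')\|+\sqrt N\,|\tau_k(\bxi)-\tau_k(\bxi')|\le C\|\bxi-\bxi'\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first two bounds follow from Lemma~\ref{lem:inc}. Let $\bm p_j$ be the Gram--Schmidt vectors of the $\w_j$, skipping steps with $\cS_j=\cS_{j-1}$. Put $c_j=\langle\bm p_j,\bxi\rangle/\sqrt N$ and $\delta=\|\bxi-\bxi'\|/\sqrt N$, and use primes for $\bxi'$. Then
\[
\sum_j|c_j|^2\le4,\quad \sum_j|c_j-c'_j|^2\le\delta^2,\quad |u_j-u_j'|\le4\delta,\quad \Delta_j=\frac{|c_j|^2}{u_ju_{j-1}}.
\]
By Cauchy--Schwarz, $\sum_j\big||c_j|^2-|c'_j|^2\big|\le4\delta$. Hence $\sum_{j\ge1}|\Delta_j-\Delta_j'|\le C\delta$, which proves the claim for $\tau^\gamma_k$. Next,
\[
\h_k^\gamma=\sqrt N\sum_{\text{odd }j\le k}\frac{c_j}{u_j}\bm p_j+\sum_{\text{odd }j\le k}\Delta_j\bPi_{j-1}\bxi.
\]
By orthonormality, the first term changes by at most $C\sqrt N\delta$ when $\bxi$ is replaced by $\bxi'$. The second changes by at most $\|\bxi\|\sum_j|\Delta_j-\Delta'_j|+\|\bxi-\bxi'\|\sum_j\Delta'_j\le C\sqrt N\delta$. The claims for $\phi$ follow from \eqref{eq:nat}.
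\end{IEEEproof}

\section{Finite-Size SS-MAMP}
\subsection{Definition}
A \emph{reference} is a vector $\z$ such that $\V^\HH\z$ is a function of $\cH_0$. It may be far from $\x$. Its quality is measured only on the span of the messages, by
\begin{equation}
D^2=\|\bPi_K(\z-\x)\|^2+\big(\|\x\|-\sqrt N\big)^2.
\end{equation}
A genie-aided process can take $\z=\x$, which corresponds to the use of the true errors in \eqref{eq:damp}.

\begin{definition}[Projected SS-MAMP]\label{def:ss}
Fix $u_*\in(0,1)$. The output at step $k$ and its nominal variance are
\begin{equation}
\m_k=\bPi_k\z,\qquad u_k=1-\|\m_k\|^2/N.
\end{equation}
Step $k$ is \emph{active} if $u_k\ge u_*$. Let $k_*\le K$ be the last active step. Start with $\x_1=\bm0$ and $v_1^\phi=1$. At active steps, put
\begin{subequations}\label{eq:con}
\begin{align}
\frac1{v_t^\gamma}&=\frac1{u_{2t-1}}-\frac1{v_t^\phi},&\frac{\rr_t}{v_t^\gamma}&=\frac{\m_{2t-1}}{u_{2t-1}}-\frac{\x_t}{v_t^\phi},\\
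\frac1{v_{t+1}^\phi}&=\frac1{u_{2t}}-\frac1{v_t^\gamma},&\frac{\x_{t+1}}{v_{t+1}^\phi}&=\frac{\m_{2t}}{u_{2t}}-\frac{\rr_t}{v_t^\gamma}.
\end{align}
\end{subequations}
Let $(\h_k^\gamma,\tau_k^\gamma)$ and $(\h_k^\phi,\tau_k^\phi)$ be the latest values of $(\rr_t/v_t^\gamma,1/v_t^\gamma)$ and $(\x_t/v_t^\phi,1/v_t^\phi)$ after step $k$. They are frozen after $k_*$.
\end{definition}

If $\tau^\gamma_k=0$, then $\h^\gamma_k=\bm0$ and the message $\rr_t$ is regarded as empty. The threshold $u_*$ is a target accuracy: by \eqref{eq:mse} below, freezing occurs only when it has essentially been reached.

The constructed messages and their images under $\V^\HH$ are functions of the history. The processors may therefore use them as inputs, as in \cite{LHK}, or ignore them and run the original algorithm. Each step costs one Gram--Schmidt update, which has the same order of complexity as full damping.

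\begin{lemma}\label{lem:hat}
For all $k\le K$, $N|u_k-u_k(\x)|\le4D(\sqrt N+D)$. There is a vector $\hx$ with $\|\hx\|^2=N$ and $\|\hx-\x\|\le9D/\sqrt{u_*}$ such that, for all $k\le k_*$ and both superscripts,
\[
\m_k=\bPi_k\hx,\qquad u_k=u_k(\hx),\qquad \h_k=\h_k(\hx),\qquad\tau_k=\tau_k(\hx).
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows by adding $|N-\|\x\|^2|\le D(2\sqrt N+D)$ and $|\|\m_k\|^2-\|\bPi_k\x\|^2|\le D(2\sqrt N+3D)$.

Let $\bm o$ be the unit vector along $\x-\bPi_{k_*}\x$, or any unit vector of $\cS_{k_*}^\perp$ if that vector is zero. Put $\hx=\m_{k_*}+\sqrt{Nu_{k_*}}\,\bm o$. Then $\|\hx\|^2=N$ and $\bPi_k\hx=\m_k$ for $k\le k_*$, and \eqref{eq:con} is the recursive form of \eqref{eq:nat}. If $D\le\sqrt N$, then
\[
\|\hx-\x\|\le D+\sqrt N\big|\sqrt{u_{k_*}}-\sqrt{u_{k_*}(\x)}\big|\le D+8D/\sqrt{u_*}.
\]
Otherwise $\|\hx-\x\|\le2\sqrt N+D\le3D$.
\end{IEEEproof}

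\subsection{A Reference Computed from the Data}\label{sec:ref}
Suppose that $\A$ has full row rank and smallest singular value at least $\kappa$. Choose $\epsilon\in(0,1)$ with $2\le M_2:=\lceil\epsilon N\rceil<M$, and put $N_1=N-M+M_2$. Let the seed consist of independent parts $\n'\sim\CN(\bm0,\sigma^2\I)$, $\bm q\sim\CN(\bm0,\I)$ and $\omega'$. Form
\[
\y^{\rm p}=\y+\sqrt\epsilon\,\n',\qquad \y^{\rm r}=\y-\n'/\sqrt\epsilon.
\]
The noises $\n^{\rm p}$ and $\n^{\rm r}$ in these two vectors are independent. With the subscript $1$ denoting the first $M-M_2$ rows, define
\begin{equation}\label{eq:ref}
\z=\A_1^+\y_1^{\rm r}+\frac{N_1}{M_2}\big(\A^+\y^{\rm r}-\A_1^+\y_1^{\rm r}\big)+\V\bm q.
\end{equation}
This is a reference, because $\A^+=\V\B^+$ and $\A_1^+=\V\B_1^+$. The vector $\V\bm q$ is standard Gaussian and independent of $(\A,\x,\n,\n',\omega')$, so it can be drawn directly.

We say that the processors \emph{use the reduced system} if each $\w_k$ is a function of $(\A_1,\y_1^{\rm p},\omega')$ and of the numbers $\langle\w_j,\z\rangle$, $j<k$. This covers any MAMP processors for $(\A_1,\y_1^{\rm p})$, fed with raw or constructed messages. The reduced system has $M_2$ fewer rows and noise variance $(1+\epsilon)\sigma^2$.

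\begin{lemma}\label{lem:ref}
Suppose that Assumption~\ref{as1} holds, $\E\|\x\|^2=N$, and the processors use the reduced system. Then \eqref{eq:ref} satisfies
\begin{equation}\label{eq:D}
\E D^2\le\frac{40}{\epsilon}\Big(1+\frac{2\sigma^2}{\epsilon\kappa^2}\Big)T+\E\big(\|\x\|-\sqrt N\big)^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ref}.
\end{IEEEproof}

\begin{remark}\label{rem:gen}
For a general matrix in the classical setting, first project the system onto the left singular vectors with singular values in $[\kappa,b]$, where $b$ exceeds the limiting support and $b^{-1}\le\sigma\le b$. Given $T=o(N)$, let $\epsilon,\kappa\to0$ so slowly that $T/(\epsilon\kappa)^2=o(N)$. Then $\E D^2=o(N)$ by \eqref{eq:D} and the law of large numbers. The reduced system has the same limiting noise variance and the same limiting spectrum of $\A^\HH\A$ as the original one.
\end{remark}

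\begin{remark}
The reference requires two least-squares solutions, computed once. For fixed $\epsilon,\kappa$ and under Assumption~\ref{as2}, $O(\log N)$ matrix-vector products suffice. Indeed, Chebyshev polynomials of that degree approximate both pseudo-inverses within $N^{-6}$. Because of the term $\V\bm q$, the exact and approximate references can be coupled to coincide except with probability $O(N^{-5})$. Both give $\E D^4=O(N^2)$, so $\E D^2$ changes by $o(1)$. Exact arithmetic is assumed throughout.
\end{remark}

\subsection{Properties of the Construction}
For $\h\in\mathbb C^N$ and $\tau\ge0$, let $P_{\h,\tau}$ be the probability law proportional to
\[
\exp\{2\,\mathrm{Re}\langle\h,\bxi\rangle-\tau\|\bxi\|^2\}\,P_{\x}(d\bxi).
\]
Thus $P_{\rr/v,1/v}$ is the posterior for an observation $\rr$ of $\x$ in independent $\CN(\bm0,v\I)$ noise.

\begin{theorem}[Finite-Size SS-MAMP]\label{thm}
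Suppose that Assumption~\ref{as1} holds and $T\le N/8$. Take any general memory iterative process and any reference. The construction in Definition~\ref{def:ss} has the following properties.
\begin{enumerate}[(a)]
\item \emph{Orthogonality and L-banded covariances.} For every realization there is a vector $\hx$ with $\|\hx-\x\|\le CD$ such that all active non-empty messages satisfy
\begin{subequations}
\begin{gather}
\langle\rr_s-\hx,\hx\rangle=0,\qquad\langle\rr_s-\hx,\x_t-\hx\rangle=0,\\
\tfrac1N\langle\rr_s-\hx,\rr_t-\hx\rangle=v^\gamma_{\max(s,t)},\qquad
\tfrac1N\langle\x_s-\hx,\x_t-\hx\rangle=v^\phi_{\max(s,t)}.
\end{gather}
\end{subequations}
The variances are non-increasing, and $\|\rr_s-\rr_t\|^2=N|v_s^\gamma-v_t^\gamma|$. No damping of $\rr_1,\dots,\rr_t$ reduces $\|\rr_t-\x\|$ by more than $CD$. The same statements hold for $\x_t$.

\item \emph{Gaussianity.} On an enlarged probability space there are independent standard Brownian motions $\bm W^\gamma,\bm W^\phi$, independent of $(\x,\n)$, and a random variable $Z$ with $\E Z^2\le CT$, such that the following holds. If $D\le u_*\sqrt N/18$, then for all $k\le k_*$,
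\begin{subequations}\label{eq:gauss}
\begin{align}
\big\|\h_k^\gamma-\tau_k^\gamma\x-\bm W^\gamma(\bar\tau_k^\gamma)\big\|&\le CD+Z,\\
\big\|\V^\HH(\h_k^\phi-\tau_k^\phi\x)-\bm W^\phi(\bar\tau_k^\phi)\big\|&\le CD+Z,
\end{align}
\end{subequations}
where the times $\bar\tau_k=\tau_k(\x)$ satisfy $|\bar\tau_k-\tau_k|\le CD/\sqrt N$.

\item \emph{Optimality.} For every realization and all $k\le K$,
\begin{equation}\label{eq:mse}
\|\m_k-\x\|^2\le\min_{\w\in\cS_k}\|\w-\x\|^2+D^2,\qquad
\big|\|\m_k-\x\|^2-Nu_k\big|\le5D(\sqrt N+D).
\end{equation}
In particular, if the processors ignore the constructed messages, the MSE of $\m_k$ exceeds that of any iterate of the original algorithm up to step $k$ by at most $D^2/N$.

\item \emph{Sufficiency.} If Assumption~\ref{as2} holds and the process is not genie-aided, then for every $k\le K$,
\begin{equation}\label{eq:suff}
\frac1N\,\E\Big[\mathbf 1\{k\le k_*\}\,\mathrm{KL}\big(P_{\x|\cH_k}\,\big\|\,P_{\h_k^\gamma,\tau_k^\gamma}\big)\Big]\le C\sqrt{\frac{T+\E D^2}{N}}.
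\end{equation}
\end{enumerate}
With the reference \eqref{eq:ref}, under the conditions of Lemma~\ref{lem:ref}, the construction uses no knowledge of $\x$ or $P_{\x}$, and $D$ obeys \eqref{eq:D}.
\end{theorem}

\begin{IEEEproof}
Take $\hx$ from Lemma~\ref{lem:hat} and apply Lemma~\ref{lem:inc} with $\bxi=\hx$. This gives
\[
\rr_t-\hx=v_t^\gamma\sum_{\text{odd }j\le2t-1}\bm d_j,\qquad
\x_t-\hx=v_t^\phi\sum_{\text{even }j\le2t-2}\bm d_j,\qquad \hx=-\bm d_0.
\]
The odd and even sums are orthogonal. For $s\le t$, we have $\frac1N\langle\rr_s-\hx,\rr_t-\hx\rangle=v_s^\gamma v_t^\gamma/v_s^\gamma=v_t^\gamma$, and likewise for $\x_t$. Monotonicity follows from $\Delta_j\ge0$. Since $\rr_t-\hx$ is orthogonal to every $\rr_s-\rr_t$ with $s\le t$, the distance formula follows, and $\rr_t$ is the affine combination closest to $\hx$. Damping therefore gains at most $2\|\hx-\x\|$. This proves (a).

Part (c) follows from $\|\m_k-\x\|^2=\|\bPi_k(\z-\x)\|^2+Nu_k(\x)$ and Lemma~\ref{lem:hat}. Parts (b) and (d) are proved in Appendices~\ref{app:gauss} and~\ref{app:suff}.
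\end{IEEEproof}

The process $v\mapsto v\bm W^\gamma(1/v)$ is again a Brownian motion. Thus (b) compares $\rr_t-\x$ with one Brownian path read at decreasing times, which is the Gaussian model with L-banded covariance.

The history in (d) contains $\y$ and all raw and constructed messages, but it contains $\V$ only on $\cS_k$. The genie is excluded because exact error covariances leak information. For example, \eqref{eq:damp} forces $\langle\rr_1-\rr_2,\rr_2-\x\rangle=0$, so two messages reveal a noiseless linear measurement of $\x$.

\subsection{Consequences and Sharpness}
\begin{corollary}[Reduction to Optimal Damping]\label{cor:damp}
Fix $T$. Suppose that $\gamma_t,\phi_t$ are Lipschitz uniformly in $N$, that the algorithm damped by \eqref{eq:damp} is an MAMP, and that its matrices $\tilde\V_t^\gamma,\tilde\V_t^\phi$ have invertible deterministic limits. Run the same processors on the same system with the messages \eqref{eq:con}. If $D/\sqrt N\to0$ in probability and $u_*$ is small enough, then the two algorithms have messages that differ by $o(\sqrt N)$ in probability, and the same limiting variances.
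\end{corollary}
\begin{IEEEproof}
We use induction on the step $k$. By the Lipschitz property, the raw messages of the two runs agree up to step $k$ within $o(\sqrt N)$. Let $\bm\Lambda$ be the joint error covariance of $[\tilde{\bm R},\tilde{\bm X}]$ at this step. Its limit is invertible and block diagonal. Since $\tilde\x_1=\bm0$, the affine hull of these columns is $\cS_k$. Hence
\[
\frac{\bPi_k\x}{u_k(\x)}=[\tilde{\bm R},\tilde{\bm X}]\bm\Lambda^{-1}\bm1
=\tilde{\bm R}(\tilde\V^\gamma)^{-1}\bm1+\tilde{\bm X}(\tilde\V^\phi)^{-1}\bm1+o(\sqrt N),
\]
and $1/u_k(\x)=\bm1^{\rm T}(\tilde\V^\gamma)^{-1}\bm1+\bm1^{\rm T}(\tilde\V^\phi)^{-1}\bm1+o(1)$. Also $\|\m_k-\bPi_k\x\|\le D$ and $u_k-u_k(\x)\to0$, so the step is active for small $u_*$. By the induction hypothesis, \eqref{eq:con} subtracts the summand that is unchanged at step $k$. The remaining summand gives \eqref{eq:damp}.
\end{IEEEproof}

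\begin{corollary}[IID Signals]\label{cor:iid}
In the classical setting, let $T=o(N)$, take the reference of Remark~\ref{rem:gen}, and let arbitrary processors use the reduced system. If $u_*$ is a small enough constant, then the following hold.
\begin{enumerate}[(i)]
\item All steps are active with probability tending to one.
\item Let $f_k(\x,\cdot):\mathbb C^N\to\mathbb R$ be $1$-Lipschitz, and put $\Phi_k(\tau)=\E_{\bm g}f_k(\x,\tau\x+\sqrt\tau\bm g)$ with $\bm g\sim\CN(\bm0,\I)$. Then $\max_{k\le K}|f_k(\x,\h_k^\gamma)-\Phi_k(\tau^\gamma_k)|=o(\sqrt N)$ in probability.
\item $\max_{t\le T}\big|\mathrm{var}\{\x|\cH_{2t}\}-\mathrm{var}\{\x|\rr_t,v_t^\gamma\}\big|\to0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:iid}.
\end{IEEEproof}

Since $\cH_{2t}$ determines $\rr_1,\dots,\rr_t$, part (iii) gives the first sufficiency condition of \cite[Definition 4]{LHK} in the limit, with the variance counted as part of the message. The second condition, in which $\y$ is given, is automatic when $\A$ is known, because every message is a function of $(\y,\A)$ and independent randomness.

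\begin{proposition}[Sharpness]\label{prop}
\begin{enumerate}[(i)]
\item Let $\x\sim\CN(\bm0,\I)$ and $\mu=\frac1N\mathrm{tr}(\I+\A^\HH\A/\sigma^2)^{-1}$. There is a process for which every estimator $\m$ computed from $(\y,\A,\omega)$ satisfies $\E\|\m-\x\|^2\ge\E\min_{\w\in\cS_K}\|\w-\x\|^2+\mu T$.
\item There is a genie-aided example with $D=0$ in which every coupling satisfying \eqref{eq:gauss} has $Z\ge\sqrt T/4$ with probability tending to one as $T\to\infty$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Let $\w_1=\E\{\x|\y,\A\}$, let $\w_{2t}$ be the $t$-th standard basis vector, and let the other raw messages vanish. Every estimator has expected squared error at least $N\mu$. By symmetry, each entry of $\w_1$ has mean square error $\mu$. Correcting its first $T$ entries gives a vector in $\cS_K$ with expected squared error $(N-T)\mu$.

(ii) Take $\B=\I$, $\sigma=1$, $\z=\x=\bm1$ and $u_*=1/4$. Let $\w_{2t}$ be the $t$-th standard basis vector for $t<T$, let $\w_{2T-1}=\A^\HH\y$, and let the others vanish. Then $u_{2T-2}\ge7/8$ and $u_{2T-1}/u_{2T-2}\to1/2$ in probability. So, with probability tending to one, step $k=2T-1$ is active and $\bar\tau_k^\gamma\ge1/2$. By Lemma~\ref{lem:inc}, the first $T-1$ entries of $\h_k^\gamma-\tau_k^\gamma\x$ vanish. A Brownian motion in $\mathbb C^{T-1}$ has norm $R=(1+o(1))\sqrt{T/2}$ at time $1/2$. It later enters the ball of radius $\sqrt T/4$ with conditional probability $(\sqrt T/(4R))^{2T-4}\to0$.
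\end{IEEEproof}

If $\w_1$ in (i) is computed from the reduced system of Remark~\ref{rem:gen}, its MSE is $\mu+o(1)$, and the gap is at least $\mu T-o(N)$. Hence, when $T$ is proportional to $N$, no construction based on the data can achieve Theorem~\ref{thm}(c) with an $o(N)$ error.

\section{Conclusion}
Any memory iterative process can be converted into an SS-MAMP by one projection and one extrinsic update per step. The conclusions of the damping theorem then hold without IID, separability, continuity or orthogonality assumptions, for $o(N)$ iterations and with coefficients computed from the data. Sufficiency holds for the true posterior. The orders of the errors in Theorem~\ref{thm}(b) and (c) are attained. We do not know the best rate in \eqref{eq:suff}.

\appendices
\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
We use the following fact. Let $\bm\zeta$ have a unitarily invariant law on a space of dimension $d$. Choose $l$ vectors successively, each as a function of the inner products of $\bm\zeta$ with the earlier ones, and let $\bPi$ project onto their span. Then
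\begin{equation}\label{eq:adapt}
\E\|\bPi\bm\zeta\|^2\le(l/d)\,\E\|\bm\zeta\|^2.
\end{equation}
To see this, orthonormalize the chosen vectors and complete them to a basis. Given $\|\bm\zeta\|$ and the earlier coordinates, the remainder of $\bm\zeta$ is uniform on a sphere. So its coordinates in this basis have the same law as in a fixed basis.

Put $\bm P_1=\A_1^+\A_1$, $\bm P_0=\I-\bm P_1$ and $\bm P_2=\A^+\A-\bm P_1$. Given $\A_1$, the projector $\bm P_2$ is uniform among those of rank $M_2$ in $\ker\A_1$, which has dimension $N_1$. Given $(\A,\x)$, the vector $\bm\nu=\A^+\n^{\rm r}$ is centered with covariance at most $\lambda\I$, where $\lambda=2\sigma^2/(\epsilon\kappa^2)$. Full row rank gives $\A_1^+\bm a_1=\bm P_1\A^+\bm a$ for every $\bm a\in\mathbb C^M$. Therefore
\[
\z-\x=\V\bm q+\bm P_1\bm\nu+\bm\zeta,\qquad \bm\zeta=\frac{N_1}{M_2}\bm P_2(\x+\bm\nu)-\bm P_0\x\in\ker\A_1.
\]
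Write $\bm\zeta=\bm\zeta'+\bm\zeta''$, with $\bm\zeta'$ parallel and $\bm\zeta''$ orthogonal to $\bm P_0\x$. We bound the four terms separately.

\emph{First term.} Condition on $(\A,\x,\n^{\rm p},\n^{\rm r},\omega')$. The processors see $\V\bm q$ only through its inner products with the $\w_j$. By \eqref{eq:adapt}, $\E\|\bPi_K\V\bm q\|^2\le K$.

\emph{Second term.} Condition on $(\A,\x,\n^{\rm p},\V\bm q,\omega')$. Each $\langle\w_j,\z\rangle$ reveals one linear functional of $\n^{\rm r}$. Reveal $\langle\w_j,\bm P_1\A^+\n^{\rm r}\rangle$ as well, and let $\bPi$ project onto the span of the $2K$ vectors that represent these functionals. Then $\|\bPi_K\bm P_1\bm\nu\|\le\kappa^{-1}\|\bPi\n^{\rm r}\|$. By \eqref{eq:adapt}, $\E\|\bPi_K\bm P_1\bm\nu\|^2\le2K\lambda$.

\emph{Third term.} If $\bm P_0\x=\bm0$, then $\bm\zeta'=\bm0$. Otherwise let $\bm o=\bm P_0\x/\|\bm P_0\x\|$. Given $(\A_1,\x)$, the variable $\beta=\|\bm P_2\bm o\|^2$ has the $\mathrm{Beta}(M_2,N_1-M_2)$ law, with $\beta=1$ if $N_1=M_2$. Its mean is $M_2/N_1$ and its variance is at most $M_2/N_1^2$. We have
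\[
\langle\bm o,\bm\zeta\rangle=\|\bm P_0\x\|\Big(\frac{N_1}{M_2}\beta-1\Big)+\frac{N_1}{M_2}\langle\bm P_2\bm o,\bm\nu\rangle.
\]
Since $\E\|\bm P_0\x\|^2=N_1$, it follows that $\E\|\bm\zeta'\|^2\le(1+\lambda)N_1/M_2$.

\emph{Fourth term.} Condition on $(\A_1,\x,\n^{\rm p},\n^{\rm r},\V\bm q,\omega')$, which determines $\bm P_1\bm\nu=\A_1^+\n_1^{\rm r}$. Let $\bm O$ be unitary and fix $\x$ and the range of $\bm P_1$ pointwise. The map $\A\mapsto\A\bm O^\HH$ preserves the conditional law of $\A$ and sends $(\bm\zeta',\bm\zeta'')$ to $(\bm\zeta',\bm O\bm\zeta'')$. Hence, given also $\bm\zeta'$, the law of $\bm\zeta''$ is unitarily invariant on a space of dimension at least $N_1-1$. The processors see it only through $\langle\w_j,\bm\zeta''\rangle$. Applying \eqref{eq:adapt} to the projections of the $\w_j$ onto that space gives
\[
\E\|\bPi_K\bm\zeta''\|^2\le\frac K{N_1-1}\frac{N_1^2}{M_2^2}\,\E\|\bm P_2(\x+\bm\nu)\|^2\le2K(1+\lambda)\frac{N_1}{M_2}.
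\]

Since $N_1/M_2\le1/\epsilon$, the four bounds sum to at most $5K(1+\lambda)/\epsilon$. Thus $\E\|\bPi_K(\z-\x)\|^2\le20K(1+\lambda)/\epsilon$, which proves \eqref{eq:D}.

\section{Proof of Theorem~\ref{thm}(b)}\label{app:gauss}
\subsection{Uniform Increments}
Let $\cG_{-1}=\sigma(\x,\n,\omega)$ and $\cE_{-1}=\{\bm0\}$. Apply Lemma~\ref{lem:haar} with $\cG_0=\sigma(\cG_{-1},\V^\HH\x)$ and $\cE_0=\mathrm{span}(\x)$. Take $\bm d_j,\Delta_j$ from Lemma~\ref{lem:inc} with $\bxi=\x$, but set both to zero whenever $u_j(\x)<u_*/4$. Then $\sum_j\Delta_j\le4/u_*$ and $\bm d_j\perp\cE_{j-1}$.

For odd $j$, both $\Delta_j$ and $\V^\HH\bm d_j$ are functions of $\V^\HH\x,\V^\HH\w_1,\dots,\V^\HH\w_j$, and so are $\cG_{j-1}$-measurable. For even $j$, both $\Delta_j$ and $\bm d_j$ are functions of $\x,\w_1,\dots,\w_j$, and so are $\cG_{j-1}$-measurable. Put $\bm a_j=\bm d_j$ for odd $j$ and $\bm a_j=\V^\HH\bm d_j$ for even $j$. By Lemma~\ref{lem:haar}, given $\cG_{j-1}$, the vector $\bm a_j$ is uniform on the sphere of radius $\sqrt{N\Delta_j}$ in a known subspace. That subspace is $\cE_{j-1}^\perp$ or $(\V^\HH\cE_{j-1})^\perp$. Denote its projector by $\bm Q_j$ and its codimension by $l_j\le K$.

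\subsection{Gaussian Completion}
At step $j$, adjoin to the filtration an independent $\bm g_j'\sim\CN(\bm0,\I)$. Put $R_j=\|\bm Q_j\bm g_j'\|$ and
\[
\bm g_j=R_j\,\bm a_j/\|\bm a_j\|+(\I-\bm Q_j)\bm g_j',
\]
with $\bm g_j=\bm g_j'$ if $\Delta_j=0$. Given the past, $\bm g_j\sim\CN(\bm0,\I)$. Also, conditionally on the past,
\[
\E(R_j-\sqrt N)^2\le\E(R_j^2-N)^2/N=(N-l_j+l_j^2)/N\le1+K.
\]
So the vectors $\sqrt{\Delta_j}\bm g_j-\bm a_j$ are martingale differences with conditional second moments at most $(2K+1)\Delta_j$. Let $Z$ be the largest norm of a partial sum of these differences over odd $j$ or over even $j$. Doob's inequality gives $\E Z^2\le16(2K+1)/u_*$.

Using an independent Brownian bridge, extend $\bm g_j$ to a standard Brownian motion on $[0,1]$ that ends at $\bm g_j$ and is independent of the past. Rescale it to duration $\Delta_j$. Concatenate the odd pieces into $\bm W^\gamma$ and the even pieces into $\bm W^\phi$, and continue both with independent Brownian motions.

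The position and duration of each piece are known before it is drawn. Hence, for deterministic compactly supported step functions $\bm f^\gamma,\bm f^\phi$, each piece contributes a factor of conditional mean one to
\[
\prod_{s\in\{\gamma,\phi\}}\exp\Big\{\mathrm i\,\mathrm{Re}\!\int\langle\bm f^s,d\bm W^s\rangle+\frac14\int\|\bm f^s\|^2d\tau\Big\}.
\]
This product therefore has mean one given $\cG_{-1}$. So $\bm W^\gamma,\bm W^\phi$ are independent standard Brownian motions, independent of $\cG_{-1}$.

\subsection{Passage to the Constructed Messages}
Suppose $D\le u_*\sqrt N/18$. Then $\|\hx-\x\|\le\frac12\sqrt{Nu_*}$, so $\|\x\|\le2\sqrt N$ and $u_k(\x)\ge u_*/4$ for $k\le k_*$. For these $k$, \eqref{eq:split} gives
\[
\|\h_k^\gamma(\x)-\tau_k^\gamma(\x)\x-\bm W^\gamma(\tau_k^\gamma(\x))\|\le Z,
\]
and similarly for $\phi$ after multiplication of the error by $\V^\HH$. Lemmas~\ref{lem:stab} and~\ref{lem:hat} give $\|\h_k-\h_k(\x)\|+\sqrt N|\tau_k-\tau_k(\x)|\le CD$. This proves (b).

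\section{Proof of Theorem~\ref{thm}(d)}\label{app:suff}
Fix $k$ and write $H=\cH_k$. We compare the actual experiment with one in which the same processors are run on a Gaussian signal.

\subsection{The Likelihood of the History}
Let $P_0$ be the law of $H$ when $\x=\bm0$. The law of $(\y,\V,\omega)$ under $\x=\bxi$, relative to its law under $\x=\bm0$, has density
\[
\exp\big\{\big(2\,\mathrm{Re}\langle\B^\HH\y,\V^\HH\bxi\rangle-\|\B\V^\HH\bxi\|^2\big)/\sigma^2\big\}.
\]
The history is a function of $(\y,\V,\omega)$. By Lemma~\ref{lem:haar} with $\cE_0=\{\bm0\}$, its density $F_H(\bxi)>0$ relative to $P_0$ is the average of this expression over the unitary matrices whose adjoints agree with $\V^\HH$ on $\cS_k$. Consequently, $F_H(\bxi)$ depends on $\bxi$ only through $\bPi_k\bxi$ and $\|\bxi\|$. Also, for $\|\bxi\|,\|\bxi'\|\le b\sqrt N$,
\begin{equation}\label{eq:lip}
|\log F_H(\bxi)-\log F_H(\bxi')|\le CY\|\bxi-\bxi'\|,\qquad Y=\|\B^\HH\y\|+\sqrt N.
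\end{equation}
In the actual experiment, $\E Y^2\le CN$.

\subsection{A Moment Bound}
Put $a=N-2K$. For $\x',\bxi\in\mathbb C^N$ with $u_j(\bxi)>0$, define
\begin{align*}
\ell_j(\x',\bxi)&=2\,\mathrm{Re}\langle\h_j^\gamma(\bxi),\x'-\bxi\rangle-\tau_j^\gamma(\bxi)\big(\|\x'\|^2-\|\bxi\|^2\big),\\
X_j(\x',\bxi)&=\big(u_0(\bxi)/u_j(\bxi)\big)^a\exp\{(a/N)\ell_j(\x',\bxi)\}.
\end{align*}

\begin{lemma}\label{lem:mom}
If the process is run on $\x\sim\CN(\bm0,\I)$, then $\E X_k(\x',\x)\le(N/K)^K$ for every fixed $\x'$.
\end{lemma}
\begin{IEEEproof}
The posterior of $\x$ given $H$ has a density, so $u_k(\x)>0$ almost surely. The matrix $\V$ is independent of $\cG_0=\sigma(\V^\HH\x,\n,\omega)$. Thus Lemma~\ref{lem:haar} applies with $\cE_0=\{\bm0\}$. Note that $\bPi_j\x$, $\|\x\|$ and $X_j$ are $\cG_j$-measurable, and $X_0=1$.

Condition on $\cG_{j-1}$. This determines whether $\cS_j=\cS_{j-1}$, in which case $X_j=X_{j-1}$. Otherwise let $\bm p$ be the new Gram--Schmidt vector and $N'=\dim\cS_{j-1}^\perp\ge N-K+1$. We claim that
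\begin{equation}\label{eq:ratio}
X_j/X_{j-1}\le(1-\beta)^{-a}\quad\text{for some }\beta\sim\mathrm{Beta}(1,N'-1).
\end{equation}

For even $j$, $\ell_j=\ell_{j-1}$, the vector $\bm p$ is known, and $\x-\bPi_{j-1}\x$ is uniform on a sphere in $\cS_{j-1}^\perp$. So $u_j(\x)/u_{j-1}(\x)=1-\beta$, which gives \eqref{eq:ratio}.

For odd $j$, the vector $\V^\HH\bm p$ is known and $\bm p$ is uniform on the unit sphere of $\cS_{j-1}^\perp$. The following quantities are known:
\[
s=\|\x-\bPi_{j-1}\x\|,\qquad c=\langle\bm p,\x\rangle/s,\qquad\theta=|c|^2,\qquad\bm\zeta=(\x'-\bPi_{j-1}\x)/s.
\]
We have $u_j(\x)=(1-\theta)u_{j-1}(\x)$. Let $\bm o$ be the unit vector along $\bm\zeta-\bPi_{j-1}\bm\zeta$, or any known unit vector in $\cS_{j-1}^\perp$ if that is zero. Put $\beta=|\langle\bm o,\bm p\rangle|^2$. By \eqref{eq:nat}, $\ell_j-\ell_{j-1}$ equals the increment of $N-\|\x'-\bPi_j\x\|^2/u_j(\x)$ from $j-1$ to $j$. Hence
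\begin{align*}
\frac{\ell_j-\ell_{j-1}}N=\|\bm\zeta\|^2-\frac{\|\bm\zeta-c\bm p\|^2}{1-\theta}
&\le\frac{-\theta\|\bm\zeta\|^2+2\sqrt{\theta\beta}\,\|\bm\zeta\|-\theta}{1-\theta}\\
&\le\frac{\beta-\theta}{1-\theta}=1-\frac{1-\beta}{1-\theta}\le\log\frac{1-\theta}{1-\beta}.
\end{align*}
This proves \eqref{eq:ratio} for odd $j$.

Finally, $\E(1-\beta)^{-a}=(N'-1)/(N'-1-a)\le N/K$. Iterating over $j\le k$ proves the lemma.
\end{IEEEproof}

\subsection{Comparison of the Posteriors}
Let $P_{\rm G}=\CN(\bm0,\I)$, and define
\[
\bar F_H=\int F_H\,dP_{\x},\qquad J_H=\iint X_k(\x',\bxi)F_H(\bxi)\,P_{\rm G}(d\bxi)\,P_{\x}(d\x').
\]
In the actual experiment, $H$ has density $\bar F_H$ relative to $P_0$. Lemma~\ref{lem:mom} therefore gives
\begin{equation}\label{eq:J}
\E\{J_H/\bar F_H\}=\int J_H\,dP_0\le(N/K)^K.
\end{equation}

We next bound $J_H$ from below on the event $\{k\le k_*\}=\{u_k\ge u_*\}$, which is determined by $H$. Put $G(\bxi)=\exp\{2\,\mathrm{Re}\langle\h_k^\gamma,\bxi\rangle-\tau_k^\gamma\|\bxi\|^2\}$. By Lemmas~\ref{lem:stab} and~\ref{lem:hat}, $\log G$ is $C\sqrt N$-Lipschitz on the ball of radius $b\sqrt N$. Consider
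\[
\mathcal B=\big\{\bxi:\ \|\bPi_k\bxi-\m_k\|^2\le K,\quad Nu_k\le\|\bxi-\bPi_k\bxi\|^2\le Nu_k+1\big\}.
\]
On $\mathcal B$, $\|\bxi\|^2\le N+4\sqrt{NK}$. Let $k'=\dim\cS_k\le K$ and $N'=N-k'$. A ball of radius $R$ in $\mathbb C^d$ has volume $\pi^dR^{2d}/d!$. Together with Stirling's formula, this gives
\begin{equation}\label{eq:vol}
P_{\rm G}(\mathcal B)\ge e^{-N-4\sqrt{NK}}\,\frac{K^{k'}}{k'!}\,\frac{(Nu_k+1)^{N'}-(Nu_k)^{N'}}{N'!}
\ge e^{-N-4\sqrt{NK}}\,u_k^N\,\frac{(N')^{N'}}{N'!}\ge u_k^Ne^{-C\sqrt{NK}}.
\end{equation}

Take $\bxi\in\mathcal B$. Rotating its component in $\cS_k^\perp$ changes neither $F_H(\bxi)$ nor $X_k(\x',\bxi)$. We may thus align that component with $\hx-\bPi_k\hx$. Then $\|\bxi-\hx\|^2\le K+1\le3N/8$. It follows that $u_0(\bxi)\ge e^{-C\sqrt{K/N}}$. Since also $u_k(\bxi)\le u_k+1/N$ and $u_k\ge u_*$,
\[
\big(u_0(\bxi)/u_k(\bxi)\big)^a\ge u_k^{-N}e^{-C\sqrt{NK}}.
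\]
For $\|\x'\|\le b\sqrt N$, Lemma~\ref{lem:stab} gives $|\ell_k(\x',\bxi)|\le CN$ and $|\ell_k(\x',\bxi)-\ell_k(\x',\hx)|\le C\sqrt{NK}$. Moreover, $\ell_k(\x',\hx)=\log(G(\x')/G(\hx))$ and $1-a/N=2K/N$. Using \eqref{eq:lip}, we obtain
\[
X_k(\x',\bxi)F_H(\bxi)\ge u_k^{-N}\,\frac{G(\x')}{G(\hx)}\,F_H(\hx)\,e^{-CY\sqrt K}.
\]
Integrate over $\bxi\in\mathcal B$ and over $\x'$. The factor $u_k^{-N}$ cancels against \eqref{eq:vol}. Then replace $\hx$ by $\x$, using $\|\hx-\x\|\le CD$ and the two Lipschitz bounds. The result is
\begin{equation}\label{eq:key}
\log\frac{F_H(\x)\int G\,dP_{\x}}{\bar F_H\,G(\x)}\le\log\frac{J_H}{\bar F_H}+CY(\sqrt K+D).
\end{equation}

The left side of \eqref{eq:key} is the log density of $P_{\x|H}$ relative to $P_{\h_k^\gamma,\tau_k^\gamma}$, evaluated at $\x$. Its conditional mean given $H$ is the relative entropy in \eqref{eq:suff}. Multiply by $\mathbf 1\{k\le k_*\}$ and take expectations. By Jensen's inequality and \eqref{eq:J}, the first term on the right contributes at most
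\[
\E\log(1+J_H/\bar F_H)\le\log\big(1+(N/K)^K\big)\le C\sqrt{NK}.
\]
By Cauchy--Schwarz, the second contributes at most $C\sqrt{N(K+\E D^2)}$. This proves \eqref{eq:suff}.

\section{Proof of Corollary~\ref{cor:iid}}\label{app:iid}
We work with the projected system of Remark~\ref{rem:gen}. Thus $\|\A\|\le b$ and $\E D^2=o(N)$.

\emph{(i)} Since $b^{-4}\A\A^\HH\preceq\sigma^2\I$, the data can be generated from $\bm s=\x+b^{-2}\bm g$ and independent randomness, where $\bm g\sim\CN(\bm0,\I)$. The posterior of an entry $x_i$ given $s_i$ is not a point mass, so
\[
c_0=\E\inf_{\alpha\in\mathbb C}\E\{\min(1,|x_i-\alpha|^2)\,|\,s_i\}>0.
\]
Given $\bm s$ and the independent randomness, $\m_K$ is fixed and the entries of $\x$ are independent. Chebyshev's inequality and the law of large numbers give $\|\m_K-\x\|^2/N\ge c_0-o(1)$ in probability. By \eqref{eq:mse}, $u_K\ge c_0-o(1)$ in probability. Any $u_*<c_0$ therefore suffices.

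\emph{(ii)} Condition on $\x$, and consider a grid of spacing at most $1/N$ in $[0,4/u_*]$ with $O(N)$ points. Gaussian concentration and a union bound show that, with probability tending to one,
\[
f_k(\x,\tau\x+\bm W^\gamma(\tau))=\Phi_k(\tau)+O(\sqrt{\log N})
\]
for all $k$ and all grid points. With probability tending to one, $\bm W^\gamma$ also moves by $O(1)$ within every cell. Finally, $|\Phi_k(\tau)-\Phi_k(\tau')|\le|\tau-\tau'|\|\x\|+\sqrt{N|\tau-\tau'|}$. The claim follows from (i) and Theorem~\ref{thm}(b).

\emph{(iii)} Fix a large $R$. Let $\Gamma$ reveal the set $\mathcal I=\{i:|x_i|>R\}$ and the entries $\x_{\mathcal I}$. Let $\eta(h,\tau)$ be the mean of the scalar prior restricted to $|x|\le R$ and tilted by $\exp\{2\,\mathrm{Re}(\bar hx)-\tau|x|^2\}$. Put $\bm\eta=\eta(\h_k^\gamma,\tau_k^\gamma)$, applied entrywise. By the orthogonality of conditional expectation and Jensen's inequality,
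\[
0\le\mathrm{var}\{\x|\h_k^\gamma,\tau_k^\gamma\}-\mathrm{var}\{\x|\cH_k\}\le\tfrac1N\E\|\E\{\x|\cH_k,\Gamma\}-\bm\eta\|^2.
\]
The entries in $\mathcal I$ contribute at most $4\E\{|x_1|^2;|x_1|>R\}$. Each other entry has squared difference at most $4R^2$, so these entries contribute $o(1)$ on the events $\{k_*<K\}$ and $\{\|\x_{\mathcal I}\|^2>2N\}$.

Given $\Gamma$ with $\|\x_{\mathcal I}\|^2\le2N$, the prior is a product law with $\|\x\|^2\le(R^2+2)N$. Theorem~\ref{thm}(d) applies to this prior, because the algorithm is unchanged. The tilted law is also a product law, so the relative entropy in \eqref{eq:suff} is at least the sum of the marginal relative entropies. By Pinsker's inequality, the squared differences outside $\mathcal I$ sum to at most $2R^2$ times that relative entropy. Averaging over $\Gamma$ bounds their contribution by $C_R\sqrt{(T+\E D^2)/N}=o(1)$, uniformly in $k$. Letting $N\to\infty$ and then $R\to\infty$ completes the proof.

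\end{document}
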